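# Cycle Inequalities in Structured Prediction: Optimal Hamming Error and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are commonly computed from linear programming relaxations of MAP inference. For labels on a grid, observed through noisy edges and nodes, Globerson, Roughgarden, Sontag and Yildirim found experimentally that the cycle relaxation is close to optimal. They left the analysis of its Hamming error as an open problem.

We give this analysis for large grids and small edge noise. Let the grid have $N$ vertices, edge noise $p$, and node noise $q$ bounded away from zero. There is an absolute constant $\kappa>0$ such that the relaxation has a sharp threshold at $1-2q=\kappa p^5$. Above the threshold, and so for every fixed $q$, its expected error is $6qp^2N+O(p^3N)$. This matches the Bayes error, including the leading constant. Below the threshold, almost all of its marginals are fractional. The local relaxation breaks down much earlier, when $1-2q$ has order $\sqrt{p\log(1/p)}$.

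## 1 Introduction

In image segmentation and related tasks, one predicts many labels at once from evidence about single labels and neighboring pairs. Finding the most likely labeling is NP-hard even for binary labels on a planar graph (Barahona, 1982), so it is usual to solve a linear program instead. The *local relaxation* enforces consistency along each edge. The *cycle relaxation* also enforces it around each cycle, which amounts to optimizing over a metric polytope (Barahona and Mahjoub, 1986; Sontag and Jaakkola, 2007). For prediction, what matters is how many labels these programs get wrong.

Globerson et al. (2014) introduced a model for this question. Each edge of a grid reports whether its endpoints agree and errs with probability $p$. Each vertex reports its own label and errs with probability $q$. For constant $q$, they proved that the optimal error has order $p^2N$. They attain it with a two-step algorithm that solves the planar problem on the edges and then chooses a global sign. Foster et al. (2018) treated other sparse graphs, and Heidari et al. (2019) treated categorical labels. These results concern estimators designed for the model.

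A second line of work asks when a relaxation is exact. For the cycle relaxation, the answer is given by forbidden signed minors (Guenin, 2001; Weller, 2016). Such criteria give no error bound once an obstruction is present, and a large noisy grid with node observations contains many obstructions.

A third line gives recovery guarantees for linear programs. Lang et al. (2021) bound the Hamming error of the local relaxation near stable ferromagnetic instances, whereas our instances have couplings of both signs. Del Pia et al. (2020) prove exact recovery for the metric relaxation in dense block models. On a grid, exact recovery is impossible.

In their experiments, Globerson et al. (2014, Section 6) saw that the local relaxation does poorly and the cycle relaxation is close to optimal. They suggested that high node noise brings the problem near the planar one, where the cycle relaxation is exact, and they stated the analysis of its Hamming error as an open problem. We know of no earlier bound.

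We solve the problem for small $p$. Corrupted edges form small islands, and outside the islands the marginals are nearly constant on large blocks. Each island therefore acts on the rest of the program through a convex function of one number. This function is affine when the island has at most four corrupted edges. With five it can bend, and it then pulls the whole solution towards a fractional value.

Writing $\theta=1-2q$, we prove the following.

1. If $\theta\ge(\kappa+\eta)p^5$ for a fixed $\eta>0$, the cycle relaxation has expected error $6qp^2N+O(p^3N)$, both before and after rounding. No estimator has a smaller leading term.
2. The threshold is sharp. If $\theta\le(\kappa-\eta)p^5$, almost all marginals are bounded away from $0$ and $1$. If $\theta$ is below a constant times $p^7$, almost all are close to $1/2$. Closeness to the planar problem is thus not enough to give accurate marginals.
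3. The local relaxation passes from vanishing error to error $N/2$ at the scale $\theta\asymp\sqrt{p\log(1/p)}$.

## 2 Preliminaries

### 2.1 Structured Prediction on the Grid

Let $G=(V,E)$ be the $n\times n$ grid, $N=n^2$, and let $Y\in\{\pm1\}^V$ be unknown. We observe
$$X_{uv}=s_{uv}Y_uY_v\quad(uv\in E),\qquad X_v=h_vY_v\quad(v\in V).$$
The signs $s_e,h_v$ are independent, with $\Pr[s_e=-1]=p$ and $\Pr[h_v=-1]=q$, where $0<p,q<1/2$. An edge is *bad* if $s_e=-1$ and *good* otherwise.

The MAP labeling maximizes $\sum X_{uv}\hat Y_u\hat Y_v+\gamma\sum X_v\hat Y_v$, where $\gamma=\log\frac{1-q}{q}\big/\log\frac{1-p}{p}$. If $q\ge q_0$ and $p\le1/4$, then
$$\frac{2\theta}{\log(1/p)}\le\gamma\le\frac{2\theta}{q_0\log(1/p)}.\tag{2.1}$$

### 2.2 The Two Relaxations

For a graph $\Gamma$, let $\mathrm{MET}(\Gamma)$ be the set of $\mu\in[0,1]^{E(\Gamma)}$ such that
$$\sum_{e\in F}(1-\mu_e)+\sum_{e\in \mathcal C\setminus F}\mu_e\ge1$$
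for every cycle $\mathcal C$ and every $F\subseteq\mathcal C$ of odd size. We write $M(U)$ when $\Gamma$ is the complete graph on $U$. For a triangle, the inequalities read
$$|\mu_{ac}-\mu_{bc}|\le\mu_{ab}\le\min\{\mu_{ac}+\mu_{bc},\,2-\mu_{ac}-\mu_{bc}\}.\tag{2.2}$$

Form $\hat G$ by joining a root $0$, with label $+1$, to every vertex of $G$. Think of $\mu_{ab}$ as the probability that $a$ and $b$ receive different labels.

**Definition 1.** The *cycle relaxation* minimizes $\sum_{uv\in E}X_{uv}\mu_{uv}+\gamma\sum_vX_v\mu_{0v}$ over $\mathrm{MET}(\hat G)$. The *local relaxation* keeps only the inequalities of triangles through the root.

Put $y_{ab}=\mu_{ab}$ if $Y_a=Y_b$, and $y_{ab}=1-\mu_{ab}$ otherwise. This substitution preserves both feasible sets. Up to a constant, the objective becomes
$$\Phi(y)=\sum_{e\in E}s_ey_e+\gamma\sum_{v\in V}h_vt_v,\qquad t_v:=y_{0v}.$$
Here $t_v$ is the mass placed on the wrong label of $v$. The *error* of a solution is $\sum_vt_v$. It is the expected Hamming error of labels sampled from the marginals. The *violation* of an edge is $y_e$ if it is good and $1-y_e$ if it is bad.

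### 2.3 Standard Facts

**Fact 1** (Barahona and Mahjoub, 1986; Barahona, 1993). The inequalities of chordless cycles, with the bounds $0\le\mu\le1$, define $\mathrm{MET}(\Gamma)$. This polytope is the coordinate projection of $M(V(\Gamma))$.

**Fact 2** (Barahona and Mahjoub, 1986). If $\Gamma$ is planar, every point of $\mathrm{MET}(\Gamma)$ is a convex combination of indicator vectors of cuts.

**Fact 3** (Padberg, 1989). At each extreme point of the local polytope of a graph, all distances to the root lie in $\{0,\frac12,1\}$.

**Fact 4.** Let $Q$ be a rectangle with at most $2L$ vertices per side, and let $\varphi:Q\to\mathbb R$ have mean $\bar\varphi$. Then
$$\sum_{v\in Q}|\varphi_v-\bar\varphi|\le2L\sum_{uv\in E(Q)}|\varphi_u-\varphi_v|.$$

For Fact 4, join each ordered pair of vertices by a path along a row and then a column. Each edge is used at most $2L|Q|$ times.

Distances between grid vertices are in $\ell_\infty$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\eta$ where it is present.

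## 3 Hamming Error: The Cycle Relaxation

We first describe the islands and their effect on the program, and then state the main theorem. The longer proofs are in Section 6.

### 3.1 Islands

For $A\subseteq V$, let $\delta A$ be its edge boundary and let $\mathcal E(A)=\sum_{e\in\delta A}s_e$ be its *energy*. A *bond* is a nonempty cut with both sides connected. Every cut is a disjoint union of bonds.

By planar duality, the $\ell$ edges of a bond can be ordered so that consecutive edges lie on a common unit square. Their endpoints therefore lie in a rectangle of diameter at most $\ell$. If $\ell<n-1$, the rest of the grid is connected, so one side of the bond lies in this rectangle. We call that side the *interior*. If $\ell\ge n-1$, we take either side. In both cases the interior, together with the endpoints of the bond, has diameter at most $\ell$.

A bond is *dangerous* if at least a third of its edges are bad. It is *short* if it has at most $75$ edges, and *long* otherwise. Let $W$ be the union of the interiors of the short dangerous bonds. Split $W$ into components, counting diagonal neighbors as adjacent for this purpose only. Put $K=10^4$ and $R=2K$.

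**Definition 2.** A component $Z$ of $W$ is *small* if it has diameter at most $K$ and avoids the boundary of the grid. Its *filling* is $Z$ together with the finite components of $\mathbb Z^2\setminus Z$. An *island* is an inclusion-maximal filling of a small component.

The *ring* of an island $S$ consists of the vertices at distance exactly $1$ from $S$. Its *anchor* $o_S$ is the left neighbor of the lowest of its leftmost vertices. An island is *intact* if neither it nor its ring meets the interior of a long dangerous bond.

Let $J$ be the union of the components that are not small, the interiors of long dangerous bonds, and the islands that are not intact.

**Lemma 1.** Let $p$ be sufficiently small, and let $v$ be at distance more than $R$ from the boundary.

(a) Islands are disjoint from each other and from the components that are not small. Each ring is connected and avoids $W$ and all islands. Each island meets at least two bad edges.

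(b) The islands containing $v$ or anchored at $v$ are determined, in a translation invariant way, by the edge signs within distance $R$ of $v$.

(c) $\Pr[v\in J]\le Cp^{25}$.

### 3.2 The Response of an Island

For $U\subseteq V$, put $\tau(U)=\min_{A\subseteq U}\mathcal E(A)$. We call the minimizers *ground states*. Given an island $S$, represent its ring by a single point $o$. For $x\in M(S\cup\{o,0\})$, define
$$\mathcal E_S(x)=\sum_{\substack{uv\in E\\u,v\in S}}s_{uv}x_{uv}+\sum_{\substack{uv\in E\\u\notin S,\ v\in S}}s_{uv}x_{ov}.$$
Let $P_S$ be the set of such $x$ with $\mathcal E_S(x)=\tau(S)$.

**Definition 3.** The *response* of $S$ is the function on $[0,1]$ given by
$$F_{S,h}(t)=\min\Big\{\sum_{v\in S}h_vx_{0v}:\ x\in P_S,\ x_{0o}=t\Big\}.$$
Its average over uniform $h\in\{\pm1\}^S$ is $\bar F_S$.

Thus $F_{S,h}(t)$ is the best node cost available to an island that minimizes its edge cost while its surroundings are wrong with mass $t$.

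**Lemma 2.** There is a finite set $\mathcal B\subset[0,1]$, containing $0,\frac12,1$, such that the following hold for every island and every $h$.

(a) Every $x\in M(S\cup\{o,0\})$ has $\mathcal E_S(x)\ge\tau(S)$. Some point of $P_S$ is within $C(\mathcal E_S(x)-\tau(S))$ of $x$ in every coordinate.

(b) Suppose $x\in P_S$ and $v\in S$ is joined to the ring by a path that avoids all ground states. Then $x_{ov}=0$ and $x_{0v}=x_{0o}$.

(c) $F_{S,h}$ is convex, bounded by $C$, $C$-Lipschitz, and affine between consecutive points of $\mathcal B$.

(d) $\bar F_S(t)=\bar F_S(1-t)$.

The next two propositions are the source of the exponents.

**Proposition 1.** If at most four bad edges meet $S$, then $F_{S,h}$ is affine for every $h$. Hence $\bar F_S$ is constant.

**Proposition 2.** Some set of five edges, when these are the only bad edges, produces an island with $\bar F_S'(0+)<0$. Some set of seven edges produces an island with $\bar F_S(t)-\bar F_S(\frac12)\ge c|t-\frac12|$ for all $t$.

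### 3.3 Error Analysis

A vertex of degree four is a *tie* if exactly two of its edges are bad. Let $T$ be the set of ties $v$ with $h_v=-1$. Then $\mathbb E|T|=6qp^2(1-p)^2(n-2)^2$.

**Theorem 1.** There are absolute constants $\kappa,\kappa',c_0>0$ with the following property. Fix $q_0,\eta>0$ and let $p$ be sufficiently small in terms of them. Let $q_0\le q<1/2$ and $n\ge p^{-16}$, and put $\varepsilon=(\log(1/p))^{-1/8}$. For every $Y$ and every rule for choosing an optimal solution of the cycle relaxation:

1. If $\theta\ge(\kappa+\eta)p^5$, then
$$\mathbb E\sum_v\big|t_v-\mathbf 1[v\in T]\big|\le Cp^3N.$$
2. If $\theta\le(\kappa-\eta)p^5$, the expected number of vertices with $t_v\notin[c_0,1-c_0]$ is at most $C\varepsilon N$.
3. If $\theta\le\kappa'p^7$, then $\mathbb E\sum_v|t_v-\frac12|\le C\varepsilon N$.

In the first case the expected error is $6qp^2N+O(p^3N)$. The same holds after rounding each marginal to a nearest integer, since the rounded value of $t_v$ differs from $\mathbf 1[v\in T]$ only if $|t_v-\mathbf 1[v\in T]|\ge\frac12$.

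This is optimal, by the tie argument that underlies the lower bound of Globerson et al. (2014).

**Proposition 3.** If $Y$ is uniform, every estimator has expected Hamming error at least $6qp^2(1-p)^2(n-2)^2$.

*Proof.* Reveal all labels except $Y_v$. The vertex $v$ is a tie exactly when its four votes $X_{uv}Y_u$ split evenly. On this event the posterior probability that $Y_v=X_v$ is $1-q$, so every estimator errs with probability at least $q$. ∎

**Remark 1.** The cycle relaxation has a strictly better leading constant than the two-step algorithm. Take $Y$ uniform, and condition on the edge observations and on the labels of one color class of the grid. The ties in the other class then have independent uniform labels. A labeling fixed up to sign by the edge observations errs on half of them, up to $O(n)$ in expectation. Its leading constant is therefore at least $3$, and $3>6q$.

## 4 Hamming Error: The Local Relaxation

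The local relaxation can satisfy every edge by setting all node marginals to $1/2$. Even a single bad edge therefore pulls it towards a fractional solution.

**Theorem 2.** Let $q_0\le q<1/2$ and $n\ge1/p$, and consider any optimal solution of the local relaxation.

1. If $p$ is sufficiently small in terms of $q_0$, then $\mathbb E\sum_vt_v\le 6Np\log(1/p)/\theta^2$.
2. For every $\zeta>0$ there is $\lambda>0$ such that, if $\theta^2\le\lambda p\log(1/p)$ and $p$ is sufficiently small, then $\mathbb E\sum_v|t_v-\frac12|\le\zeta N$.

Throughout the range $p^5\ll\theta\ll\sqrt{p\log(1/p)}$, the cycle relaxation is thus asymptotically Bayes optimal, while the local relaxation has error $(\frac12-o(1))N$.

## 5 Conclusion and Future Work

For small edge noise, the cycle relaxation attains the Bayes error on the grid until the node signal falls to $\kappa p^5$. Below that level, configurations of five bad edges make almost the whole solution fractional.

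The results are asymptotic, and our constants do not cover the $20\times20$ experiments of Globerson et al. numerically. The constant $\kappa$ is a finite sum over five-edge configurations, which we have not evaluated. Below the threshold we describe the marginals, but we do not determine when rounding them at $1/2$ starts to fail. Grids of higher dimension would need a replacement for Fact 2.

## 6 Proofs

### 6.1 Proof of Lemma 1

(a) Let $Z,Z'$ be distinct components, with $Z'$ small. The vertices within distance $1$ of $Z$ form a connected set that avoids $Z'$. This set lies either in a hole of $Z'$ or outside its filling. In the first case $Z$ is small, and its filling is contained in that of $Z'$. This gives the claims of disjointness and avoidance.

For connectivity we use the following theorem (Timár, 2013). If a finite set $Z\subset\mathbb Z^2$ is connected when diagonal steps are allowed, then the vertices at distance $1$ from $Z$ in the infinite component of $\mathbb Z^2\setminus Z$ form a connected set. These vertices are the ring.

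Finally, an island contains the interior of a dangerous bond. That bond has at least four edges, so at least two of them are bad.

(b) An island containing $v$ or anchored at $v$, and its maximality, can be read from $W$ within distance $K+2$ of $v$. Membership in $W$ depends only on edges within distance $75$.

(c) We count bonds as in Peierls (1936) and Globerson et al. (2014). If $v\in J$, then either the interior of a long dangerous bond comes within distance $K+1$ of $v$, or $v$ lies in a component that is not small.

At most $C\ell^23^\ell$ bonds of length $\ell$ have a given vertex in their interior. Each is dangerous with probability at most $2^\ell p^{\ell/3}$. Summing over $\ell>75$ bounds the probability of the first event by $Cp^{25}$.

In the second event, $W$ has a vertex at distance $151j$ from $v$ for each $j=0,\dots,24$. Each of these is within distance $75$ of both endpoints of a bad edge. There are then $25$ distinct bad edges within distance $K$ of $v$, which has probability at most $Cp^{25}$. ∎

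### 6.2 Proof of Lemma 2

Contracting the connected ring gives a planar graph on $S\cup\{o\}$. By Facts 1 and 2, the values of $x$ on its edges are the cut probabilities of a random set $A\subseteq S$. Hence $\mathcal E_S(x)=\mathbb E\,\mathcal E(A)\ge\tau(S)$, and $P_S$ is a face of $M(S\cup\{o,0\})$. If $x\in P_S$, then $A$ is always a ground state. The edges of the path in (b) then have value $0$, and the triangle inequality gives (b).

Up to translation there are finitely many choices of $S$ and of the signs that it meets. So there is an absolute $c>0$ such that $\mathcal E_S\ge\tau(S)+c$ at every extreme point outside $P_S$. Write $x$ as a convex combination of extreme points. Those outside $P_S$ have total weight at most $(\mathcal E_S(x)-\tau(S))/c$. Moving this weight to a point of $P_S$ proves (a), which is a special case of the error bound of Hoffman (1952).

Every $t\in[0,1]$ is feasible in Definition 3, because the root can be put on either side of the cut of a ground state. The value of a linear program is convex and piecewise affine in its right-hand side. Finiteness now gives (c).

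Replacing $x_{0v}$ by $1-x_{0v}$ for all $v\in S\cup\{o\}$ preserves $P_S$. Therefore $F_{S,-h}(t)=F_{S,h}(1-t)-\sum_{v\in S}h_v$. Averaging over $h$ gives (d). ∎

### 6.3 Proof of Proposition 1

Let $\mathrm{LOC}$ be the local polytope of $G[S]$ with $o$ as its root. For $\alpha\in\mathrm{LOC}$ we write $\alpha_v=\alpha_{ov}$. The formula for $\mathcal E_S$ makes sense on $\mathrm{LOC}$.

**Step 1. Conditioning on the root.** Let $x\in M(S\cup\{o,0\})$ have $x_{0o}=t\in(0,1)$. For each edge $uv$ inside $S$, Fact 2 represents $x$ on $\{0,o,u,v\}$ by a random cut. Condition on the event that this cut does not separate $0$ from $o$, and let $\alpha_u,\alpha_v,\alpha_{uv}$ be the separation probabilities of the pairs $ou,ov,uv$. Define $\beta$ by conditioning on the complementary event. The values
$$\alpha_v=\frac{x_{ov}+x_{0v}-t}{2(1-t)},\qquad\beta_v=\frac{x_{ov}-x_{0v}+t}{2t}$$
do not depend on the edge, and we use the same formulas at isolated vertices. Thus $\alpha,\beta\in\mathrm{LOC}$, and
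$$\mathcal E_S(x)=(1-t)\mathcal E_S(\alpha)+t\,\mathcal E_S(\beta),\qquad x_{0v}=(1-t)\alpha_v+t(1-\beta_v).\tag{6.1}$$

Write $h(A)=\sum_{v\in A}h_v$. We will prove the following.

*Claim. The minimum of $\mathcal E_S$ on $\mathrm{LOC}$ is $\tau(S)$. For every minimizer $\alpha$ and every $h\in\{\pm1\}^S$, some ground state $A$ has $h(A)\le\sum_vh_v\alpha_v$.*

Assume the claim and let $x\in P_S$. By (6.1), both $\alpha$ and $\beta$ are minimizers. Applying the claim to $(\alpha,h)$ and to $(\beta,-h)$ gives
$$\sum_vh_vx_{0v}\ge(1-t)\min_Ah(A)+t\big(h(S)-\max_Ah(A)\big),$$
where $A$ ranges over ground states. A mixture of two cuts in $P_S$ attains this bound, so $F_{S,h}$ is affine.

**Step 2. Fractional extreme points.** It is enough to prove the claim at extreme points, and it is clear at integral ones. Let $b\le4$ be the number of bad edges meeting $S$. We call $\mathcal E_S+b$ the *cost*. It is the total violation of the edges meeting $S$. The empty set has cost $b$, so ground states have cost at most $b$.

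Let $\alpha$ be a fractional extreme point. By Fact 3, the set $H=\{v:\alpha_v=\frac12\}$ is nonempty and all other vertices are integral. An edge inside $H$ has value $0$ or $1$, since otherwise that coordinate could be perturbed in both directions.

The set $H$ contains a cycle with an odd number of edges of value $1$. If it did not, these values would be induced by two opposite labelings of $H$, and $\alpha$ would be their midpoint.

Each row or column that meets $H$ contains at least two edges of $\delta H$. Since $H$ contains a cycle, $|\delta H|\ge8$, with equality only if $H$ is a unit square. Every edge of $\delta H$ has violation $\frac12$, so $\alpha$ has cost at least $4$. This proves the first sentence of the claim.

If $\alpha$ is a minimizer, then $b=4$, ground states have cost $4$, $H$ is a unit square, and all edges outside $\delta H$ have violation zero. In particular, the square has an odd number of bad edges.

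**Step 3. Rounding the square.** Number the vertices of $H$ cyclically, and keep the integral labels outside $H$. A labeling $\sigma\in\{\pm1\}^4$ of $H$ has cost
$$4-g\cdot\sigma+k(\sigma).$$
Here $1-g_i\sigma_i$, with $g_i\in\{-1,0,1\}$, counts the violated edges leaving $H$ at vertex $i$. The term $k(\sigma)\in\{1,3\}$ counts the violated edges of the square.

Every cost is at least $4$, so $g\cdot\sigma\le k(\sigma)$. Every cost is also even, since $b=4$ and finite sets in $\mathbb Z^2$ have boundaries of even size. Hence $g$ has one or three nonzero entries.

**Case 1:** Only $g_1$ is nonzero. Take $\sigma_1=g_1$ and satisfy the edges $12,23,34$. This labeling has cost $4$. So does the labeling obtained from it by flipping $2,3,4$.

**Case 2:** Only $g_4$ is zero. Take $\sigma_i=g_i$ for $i\le3$. Then $k(\sigma)=3$ for both values of $\sigma_4$. So $12$ and $23$ are violated, as is exactly one of $34$ and $41$. Choose $\sigma_4$ to violate $41$, and flip vertex $1$. This gives cost $4$. Choosing the other value of $\sigma_4$ and flipping vertex $3$ also gives cost $4$.

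In both cases there are ground states $A,A'$ that agree with $\alpha$ outside $H$ and differ from each other at three vertices of $H$. The number
$$h(A)-\sum_vh_v\alpha_v=\sum_{v\in H}h_v\big(\mathbf 1[v\in A]-\tfrac12\big)$$
is an integer, and so is the corresponding number for $A'$. Their sum is $\pm1$, so one of them is at most zero. This proves the claim. Finally, an affine function that is symmetric about $\frac12$ is constant. ∎

### 6.4 Proof of Proposition 2

Let $u_1,\dots,u_6$ be $(0,0),(0,1),(1,1),(1,0),(2,0),(2,1)$. In the first configuration, the bad edges are the five edges $u_iu_{i+1}$, and $U$ is the rectangle formed by these six vertices.

In the second configuration, we enlarge $U$ by the vertices $v_1=(-1,0)$, $v_2=(-1,1)$, $v_5=(3,0)$ and $v_6=(3,1)$. The edges $v_1v_2$ and $v_5v_6$ are also bad.

For $A\subseteq U$, let $z_i$ and $w_i$ indicate $u_i\in A$ and $v_i\in A$, with $w=0$ in the first configuration. Expanding the energy gives
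$$\tfrac12\mathcal E(A)=\sum_{i=1}^5z_iz_{i+1}+z_1(1-z_4)+z_6(1-z_3)+w_1w_2+w_5w_6+\sum_{i\in\{1,2,5,6\}}w_i(1-z_i).\tag{6.2}$$

Now let $A$ be any finite set. Extend the edges of $\delta U$ to straight rays of good edges. These rays are edge-disjoint, and a ray starting in $A$ meets $\delta A$. Hence $\mathcal E(A)\ge\mathcal E(A\cap U)$. If $A\not\subseteq U$, the inequality is strict, because some row or column missing $U$ also contains an edge of $\delta A$. The finite sets of least energy are therefore exactly the subsets of $U$ on which (6.2) vanishes.

Every vertex of $U$ lies in a connected set of this kind, whose boundary is a dangerous bond. All dangerous bonds have at most $21$ edges. So $U$ lies in an island $S$.

By Lemma 2(b), the vertices of $S\setminus U$ add only an affine term to the response, and we omit it. Each $u\in U$ has a neighbor outside $U$. Consequently, for $x\in P_S$, the value $x_{ou}$ is the probability that $u$ lies in the random ground state representing $x$.

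To construct points of $P_S$, merge everything outside $U$ into $o$ and take the edge values from a mixture of ground states. All chordless cycles through $0$ are triangles. By Fact 1, it is enough to choose root distances that satisfy (2.2) on these triangles.

**Five edges.** Take $h\equiv1$. By (6.2), the largest ground states have two vertices. Hence $F_{S,h}(0)=0$ and $F_{S,h}(1)=6-2=4$.

Mix $\{u_1,u_4\}$, $\{u_2,u_5\}$ and $\{u_3,u_6\}$ uniformly. Put $x_{0o}=\frac23$ and $x_{0u_i}=\frac13$ for all $i$. Every triangle through $0$ has sides $(\frac13,\frac13,\frac23)$ or $(\frac13,\frac13,0)$, so this point is feasible. It gives
$$F_{S,h}(\tfrac23)\le2<\tfrac83.$$
Thus $F_{S,h}$ is not affine. The function $\bar F_S$ is an average of convex functions, so it is not affine either. Since it is convex and symmetric, $\bar F_S'(0+)<0$.

**Seven edges.** Take $h=1$ on $u_1,u_2,u_3,v_1,v_5$ and $h=-1$ on the rest of $U$. Then $h(U)=0$, and the symmetry $i\mapsto7-i$ negates $h$.

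Let $x\in P_S$ have $x_{0o}=t\in(0,1)$, and form $\alpha,\beta$ as in Section 6.3. A random cut of three points is determined by its three distances. The pair events penalized in (6.2) therefore have probability zero, also after conditioning. So the node values $(z,w)$ of each of $\alpha$ and $\beta$ satisfy
$$z_i+z_{i+1}\le1,\qquad z_1\le z_4,\qquad z_6\le z_3,\qquad 0\le w_i\le z_i.$$
For $\beta$, these give
$$\sum_{v\in U}h_v\beta_v\le2z_1+z_2+z_3-z_4=\tfrac12\sum_{i=1}^3(z_i+z_{i+1})+\tfrac32(z_1-z_4)\le\tfrac32.$$
Equality forces $\beta=\frac12$ on $u_1,\dots,u_4$. By symmetry, $\sum_{v\in U} h_v\alpha_v\ge-\frac32$, and equality forces $\alpha=\frac12$ on $u_3,\dots,u_6$. By (6.1), $F_{S,h}(t)\ge-\frac32$.

A ground state contains at most one of $u_1,u_2,u_3$ and at most one of $u_4,u_5,u_6$. Since $x_{ou}=(1-t)\alpha_u+t\beta_u$, the value $-\frac32$ requires
$$\tfrac32t+\tfrac12(1-t)\le1\quad\text{and}\quad\tfrac12t+\tfrac32(1-t)\le1.$$
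These force $t=\frac12$.

To attain this value, mix $\{v_1,u_1,u_4\}$, $\{u_2,u_4\}$, $\{u_3,u_5\}$ and $\{u_3,u_6,v_6\}$ uniformly. Let the root distance be $\frac14$ on $v_1,u_1,u_2$, be $\frac34$ on $u_5,u_6,v_6$, and be $\frac12$ on $o,u_3,u_4,v_2,v_5$. The edges
$$u_1u_2,\ u_2u_3,\ u_3u_4,\ u_1u_4,\ v_1u_1,\ v_2u_2,\ v_1v_2$$
have values $\frac12,\frac34,1,\frac14,0,\frac14,\frac14$ and satisfy (2.2). The other edges in $U$ follow by symmetry. The edges to $o$ satisfy (2.2) because $|x_{0u}-\frac12|\le x_{ou}\le\frac12$. The objective value is $-\frac32$.

So the piecewise affine function $F_{S,h}$ has a corner at $\frac12$, and by convexity so does $\bar F_S$. Symmetry gives the stated bound. ∎

### 6.5 Proof of Theorem 1

Let $y$ be optimal, and extend it to $M(V\cup\{0\})$ by Fact 1. The proof has five steps.

- Step 1. Attach a random convex function to each block, and find its mean.
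- Step 2. Bound the edge term of $\Phi(y)$ from below.
- Step 3. Reduce the node term to one number per block.
- Step 4. Compare $y$ with a solution that is constant outside the islands and $J$.
- Step 5. Treat the three ranges of $\theta$.

**Step 1. Block functions.** For $v\in V$ define
$$g_v(t)=h_vt\,\mathbf 1[v\text{ lies in no island}]+\sum_{S:\,o_S=v}F_{S,h}(t).$$
The sum has at most one term. For $v$ at distance more than $R$ from the boundary, put
$$\psi(t)=\mathbb E\,g_v(t),\qquad\Psi(t)=\mathbb E\sum_{S:\,o_S=v}\bar F_S(t).$$
By Lemma 1(b), these do not depend on $v$. By Lemma 2, $\Psi$ is convex and symmetric about $\frac12$.

The vertex $v$ lies in an island or anchors one with probability $O(p^2)$. Given the edge signs, the law of $h$ on an island is within $C\theta$ of uniform in total variation. Hence
$$\psi(t)-\theta t-\Psi(t)\quad\text{is }C\theta p^2\text{-Lipschitz}.\tag{6.3}$$

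The variable $-\sum_{S:\,o_S=v}\bar F_S'(0+)$ is nonnegative and depends on a fixed finite set of edges. By Proposition 1, it vanishes if at most four of them are bad. Let $\kappa$ be the sum of its values over all choices of exactly five bad edges. Proposition 2 gives $\kappa>0$. It also gives an absolute $\kappa'>0$ such that, for small $p$,
$$-\Psi'(0+)=\Psi'(1-)=\kappa p^5+O(p^6),\qquad\Psi(t)-\Psi(\tfrac12)\ge4\kappa'p^7|t-\tfrac12|.\tag{6.4}$$

Put
$$\bar\theta=\max\{\theta,p^7\},\qquad L=\big\lceil(\log(1/p))^{3/4}/\bar\theta\,\big\rceil\le p^{-7.5}.$$
By (2.1), $\gamma L\to0$ as $p\to0$, uniformly in $q\ge q_0$. Partition $V$ into rectangular blocks with between $L$ and $2L$ vertices per side, and put $f_Q=\sum_{v\in Q}g_v$.

Call a block $Q$ *regular* if it is at distance more than $2R$ from the boundary, is at distance more than $1$ from $J$, and satisfies
$$\big|f_Q(t)-|Q|\psi(t)\big|\le\varepsilon\bar\theta|Q|\quad\text{for all }t\in[0,1].\tag{6.5}$$

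It suffices to check (6.5) on $\mathcal B$. Each $f_Q(t)$ depends on at most $CL^2$ independent signs, and each sign changes it by at most $C$. By the bounded differences inequality (McDiarmid, 1989), a block away from the boundary violates (6.5) with probability at most
$$C\exp(-c\varepsilon^2\bar\theta^2L^2)\le C\exp\big(-c(\log(1/p))^{5/4}\big)\le p^8.$$
Let $D$ be the number of vertices in blocks that are not regular. Lemma 1(c) and $n\ge p^{-16}$ give
$$\mathbb E D\le C\big(Ln+L^2p^{25}N+p^8N\big)\le Cp^8N.\tag{6.6}$$
Every island that meets a regular block, or is anchored in one, is intact. From now on, sums over $Q$ run over regular blocks.

**Step 2. The edge term.** Fix the observations. By Fact 2, the restriction of $y$ to $E$ is the mean of a random cut. Decompose this cut into bonds. Let $A$ be the symmetric difference of the interiors of its dangerous bonds, so that $\delta A$ is their union. Let $r_e$ be the probability that $e$ belongs to one of the other bonds. Then
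$$y_e=r_e+\Pr[e\in\delta A].$$
Probabilities and expectations in this step refer only to the random cut.

The set $A$ lies in the union of $J$ and the intact islands. These sets are disjoint, and no edge joins two of them, so energy is additive over them. With $S$ ranging over intact islands, define
$$\rho_S=\mathbb E\,\mathcal E(A\cap S)-\tau(S)\ge0,\qquad\tau^*=\tau(J)+\sum_S\tau(S),\qquad\Delta=\sum_er_e+\sum_S\rho_S.$$
The signs on a bond that is not dangerous sum to at least a third of its length. Therefore
$$\sum_es_ey_e\ge\tau^*+\Delta/3.\tag{6.7}$$

**Step 3. The node term.** For an intact island $S$, let $\Delta_S$ be $\rho_S$ plus the sum of $r_e$ over edges inside the union of $S$ and its ring. Then $\sum_S\Delta_S\le C\Delta$.

The ring is connected, and its edges have $y_e=r_e$. So $y_{uo_S}\le\Delta_S$ for every $u$ in the ring. Let $x$ be the restriction of $y$ to $S\cup\{o_S,0\}$, with $o_S$ in the role of $o$. The triangle inequality gives
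$$\mathcal E_S(x)\le\sum_{e\text{ meeting }S}s_ey_e+C\Delta_S\le\tau(S)+C\Delta_S.$$
By Lemma 2(a), $x$ is within $C\Delta_S$ of $P_S$. Let $\xi_S$ be the positive part of $\sum_{v\in S}h_vt_v-F_{S,h}(t_{o_S})$. By Lemma 2(c), the negative part is at most $C\Delta_S$. Hence
$$\sum_{v\in S}h_vt_v\ge F_{S,h}(t_{o_S})+\xi_S-C\Delta_S.\tag{6.8}$$

Put $\tilde t_v=t_{o_S}$ if $v$ lies in an intact island $S$, and $\tilde t_v=t_v$ otherwise. Across an edge $e$ of a regular block, $\tilde t$ changes by at most $r_e$ if $e$ meets no island. It changes by at most $\Delta_S$ if $e$ meets $S$. Let $t_Q$ be the mean of $\tilde t$ on $Q$. Fact 4 gives
$$\sum_Q\sum_{v\in Q}|\tilde t_v-t_Q|\le CL\Delta\le\Delta/\gamma.\tag{6.9}$$

All but $CD$ vertices either lie in a regular block and in no island, or lie in an island anchored in a regular block. Let $\Xi$ be the sum of $\xi_S$ over the islands anchored in regular blocks. Since each $g_v$ is $C$-Lipschitz, (6.8) and (6.9) yield
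$$\sum_vh_vt_v\ge\sum_Qf_Q(t_Q)+\Xi-CL\Delta-CD.\tag{6.10}$$

**Step 4. Comparison.** Fix $t\in[0,1]$. Merge all vertices outside $J$ and the intact islands into one point $o$, at distance $t$ from the root. On each intact island, use a minimizer from Definition 3. On $J\cup\{o,0\}$, use the cut of a ground state of $J$, with the root opposite to $o$ with probability $t$.

These points are defined on cliques that share only the edge $0o$, where they agree. Every chordless cycle of their union lies in one clique. By Fact 1 they extend to a common point of the metric polytope, and undoing the merge gives a feasible $y'$. It satisfies
$$\Phi(y')\le\tau^*+\gamma\sum_Qf_Q(t)+C\gamma D.$$

Now use $\Phi(y)\le\Phi(y')$, (6.7), (6.10) and $C\gamma L\le1/12$. For every $t\in[0,1]$ we obtain
$$\frac{\Delta}{4\gamma}+\Xi+\sum_Q\big(f_Q(t_Q)-f_Q(t)\big)\le CD.\tag{6.11}$$
Taking $t$ to minimize $\psi$ and using (6.5), we also obtain
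$$\frac{\Delta}{4\gamma}+\sum_Q|Q|\big(\psi(t_Q)-\min\psi\big)\le CD+2\varepsilon\bar\theta N.\tag{6.12}$$

**Step 5. The three ranges.** Choose an absolute $t_0\in(0,\frac12)$ such that all responses are affine on $[0,t_0]$ and on $[1-t_0,1]$.

**Case 1:** $\theta\ge(\kappa+\eta)p^5$. Here $\bar\theta=\theta$. By (6.3) and (6.4), $\psi'(0+)\ge c\theta$. Applying (6.5) at $0$ and $t_0$ gives
$$f_Q'(0+)\ge(c-2\varepsilon/t_0)\,\theta|Q|\ge c\theta|Q|/2.$$
By convexity, $f_Q(t_Q)-f_Q(0)\ge c\theta|Q|t_Q/2$. So every term in (6.11) is nonnegative at $t=0$. Together with (6.9), this gives
$$\Delta+\Xi+\sum_Q\sum_{v\in Q}\tilde t_v\le CD/\theta.\tag{6.13}$$
By (6.6), the right side has expectation at most $Cp^3N$.

A tie in a regular block lies in $W$, and hence in an island. Thus (6.13) bounds the contribution to part 1 of all vertices of regular blocks that lie in no island. Islands anchored in regular blocks and meeting at least three bad edges contain $O(p^3N)$ vertices in expectation. Apart from $CD$ further vertices, it remains to treat islands $S$ anchored in regular blocks that meet exactly two bad edges.

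For such an island, $\mathcal E(A)\ge|\delta A|-4$ for all $A\subseteq S$. Its ground states are the empty set and, if the two bad edges share a vertex $w$, the set $\{w\}$. Put $a_S=t_{o_S}+\Delta_S+\xi_S$. By Lemma 2(a,b), every $v\in S$ other than $w$ has $t_v\le Ca_S$, and none of these vertices is a tie.

If $w$ exists, then $F_{S,h}(0)\le\min\{0,h_w\}$. It follows that
$$h_wt_w\le F_{S,h}(t_{o_S})+Ca_S\le\min\{0,h_w\}+Ca_S.$$
This says that $|t_w-\mathbf 1[w\in T]|\le Ca_S$. Summing over $S$ and using (6.13) proves part 1.

**Case 2:** $\theta\le(\kappa-\eta)p^5$. Here $\eta<\kappa$ and $\bar\theta\le Cp^5$. By (6.3) and (6.4), $\psi$ has slope at most $-\eta p^5/2$ on $[0,t_0]$ and at least $\eta p^5/2$ on $[1-t_0,1]$. Hence $\psi(t)-\min\psi\ge cp^5$ outside $[t_0/2,1-t_0/2]$.

By (6.12) and (6.6), the regular blocks with $t_Q$ outside this interval have expected total size at most $C\varepsilon N$. The same inequalities give $\mathbb E\Delta/\gamma\le C\varepsilon N$. Moreover, $\tilde t=t$ except on $O(p^2N)$ vertices in expectation. Part 2 now follows from (6.9), with $c_0=t_0/4$.

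**Case 3:** $\theta\le\kappa'p^7$. Here $\bar\theta\le Cp^7$. By (6.3) and (6.4),
$$\psi(t)-\psi(\tfrac12)\ge2\kappa'p^7|t-\tfrac12|.$$
So (6.12) and (6.6) bound the expectations of both $\sum_Q|Q|\,|t_Q-\frac12|$ and $\Delta/\gamma$ by $C\varepsilon N$. We pass from $t_Q$ to $t_v$ by (6.9), as in Case 2. This proves part 3. ∎

### 6.6 Proof of Theorem 2

**Part 1.** We may assume $\theta^2\ge p\log(1/p)$, since otherwise the bound is trivial. Use blocks with sides between $L=\lceil(\log(1/p))^{3/4}/\theta\rceil$ and $2L$. For small $p$ we have $L\le n$ and $2\gamma L\le1$.

Let $D$ count the vertices in blocks with $h(Q)<\theta|Q|/2$. Hoeffding's inequality gives $\mathbb ED\le pN$. Let $b$ be the number of bad edges, so that $\mathbb Eb\le2pN$. Since $|t_u-t_v|\le y_{uv}$, Fact 4 gives
$$\sum_vh_vt_v\ge\frac\theta2\sum_vt_v-2D-2L\sum_ey_e.$$
Also $\sum_es_ey_e\ge\sum_ey_e-2b$, and $\Phi(y)\le\Phi(0)=0$. Therefore
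$$\frac{\gamma\theta}{2}\,\mathbb E\sum_vt_v\le2\,\mathbb Eb+2\gamma\,\mathbb ED\le6pN.$$
The lower bound in (2.1) completes the proof.

**Part 2.** Put $\varphi_v=\frac12-t_v$, and let $\nu_e$ be the violation of $e$. By (2.2), $\nu_{uv}\ge|\varphi_u-s_{uv}\varphi_v|$. The point with $\varphi=0$ and $\nu=0$ is feasible, so optimality gives
$$\sum_e\nu_e\le\gamma\sum_vh_v\varphi_v.\tag{6.14}$$

Fix $a\ge1$, and use blocks with sides between $\ell=\lceil\sqrt{a/p}\,\rceil$ and $2\ell$. For a block $Q$, let $\nu(Q)$ be the total violation inside it, let $b_Q$ be its number of bad edges, and let $m_Q=\max_Q|\varphi|\le\frac12$. Fact 4 gives
$$\sum_{v\in Q}h_v\varphi_v\le\tfrac12|h(Q)|+2\ell\big(\nu(Q)+b_Q\big).$$

We have $\mathbb E|h(Q)|\le4\theta\ell^2+2\ell$ and $\mathbb Eb_Q\le Ca$. For small $p$ we have $q\ge1/4$, so (2.1) gives $\gamma\theta\ell^2\le C\lambda a$ and $\gamma\ell\to0$. By (6.14), the average of $\mathbb E\nu(Q)$ over all blocks is at most $C\lambda a+o(1)$.

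Suppose $Q$ contains a unit square with an odd number of bad edges. Going around the square shows that its total violation is at least $2|\varphi_w|$ for each corner $w$. Along any edge, $|\varphi|$ changes by at most the violation. Following a shortest path to the square, we obtain $m_Q\le\nu(Q)$.

Each block contains $c\ell^2$ edge-disjoint unit squares, and each has an odd number of bad edges with probability at least $p$. So the block contains no such square with probability at most $e^{-ca}$. It follows that
$$\frac1N\,\mathbb E\sum_v|\varphi_v|\le C\big(\lambda a+e^{-ca}\big)+o(1).$$
Choose $a$ large, then $\lambda$ small, and then $p$ small. ∎
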